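\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Spatial Cosserat Rods with Finitely Many Unbounded Inputs: Open-Loop Tracking of Every Centerline and an Obstruction to Holding Generic Poses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A soft manipulator has infinitely many degrees of freedom and finitely many actuators.
We ask what these actuators can achieve in three dimensions, without discretizing the model.
The manipulator is a uniform, undamped, linearly elastic Cosserat rod, clamped at one end, with gravity along its rest axis and no bound on the inputs.
We give 26 fixed internal actuators with the following property.
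From any state near the straight rest state, an open-loop input makes the whole centerline track any continuous reference.
After a fixed transient, the $H^1$ error stays below any prescribed positive continuous function of time.
The cross-sections remain nearly parallel, so the rod follows the reference by shearing and stretching.
We then show that the orientations cannot be prescribed as well.
For any finite family of actuators with piecewise smooth profiles, the poses that can be held to arbitrary $H^1$ accuracy form a nowhere dense set.
Moreover, a generic smooth centerline is not the centerline of any smooth unsheared pose that can be held.
\end{abstract}

\section{Introduction}
Soft manipulators deform along their entire length, but they are driven by a few tendons or fluidic chambers.
Their standard continuum model is the Cosserat rod \cite{simo,antman}, in which each actuator contributes a fixed profile of internal force and moment multiplied by a scalar input \cite{renda}.
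The state consists of several functions of arc length, while the input is a finite list of numbers.

Most control designs remove this mismatch in one of two ways.
The first is to replace the rod by a finite-dimensional model; see \cite{survey} and, for recent work on shape regulation, \cite{pustina}.
The second is to let the input be an arbitrary function of arc length.
Tracking and controllability under such full actuation are established in \cite{zhenglin} and \cite[Sec.~5]{thys1}.
For the partial differential equations (PDEs) with boundary inputs, there are local results on stabilization \cite{rodriguez} and on following a profile at a single node \cite{nodal}.
Global well-posedness of the unforced rod was proved recently in \cite{thys2}.

The closest work is that of Zheng, Han and Lin \cite{source}.
They track the position of a whole planar rod using only a distributed moment, with the rotation acting as a virtual input for the translation.
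Their stability theorem presupposes that the equation defining this virtual input is solvable, and their input is still infinite-dimensional.
They leave open the three-dimensional case and the allocation of the input to finitely many actuators.
To our knowledge, it was not known whether any finite set of actuators can make a spatial rod follow arbitrary references.

In this work, we answer this question for the undamped, linearly elastic rod with unbounded inputs.
For positions the answer is yes.
Twenty-six polynomial actuators, independent of the reference and of the accuracy, give asymptotic $H^1$ tracking of every continuous centerline reference at any prescribed rate (Theorem~\ref{thm:track}).
The input is open-loop, the initial state is near the straight configuration, and the cross-sections stay nearly parallel.
For positions together with orientations the answer is no, for every finite family of piecewise smooth actuators.
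A smooth pose that can be held to arbitrary $H^1$ accuracy must solve one of a finite-dimensional family of ordinary differential equations (Theorem~\ref{thm:hold}).
Consequently a generic pose cannot be held, and a generic centerline has no smooth unsheared pose that can be held (Corollary~\ref{cor:generic}).

Several of our tools are borrowed.
Decoupling vector fields, symmetric products and their use in tracking come from finite-dimensional mechanics \cite{bullolynch,bullolewis,barbero}, as do obstructions based on definite quadratic forms \cite{hirschorn}.
Composing short, large inputs to generate new directions follows \cite{agrachev,pozzoli,beauchard}, and exchanging the roles of space and time follows \cite{li}.
These methods do not directly give tracking here.
An internal actuator depends on the strain, so the symmetric products lose derivatives, and our decoupling fields are available only at poses whose cross-sections turn about one fixed axis.
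We overcome this with an identity that turns symmetric products into new actuators, and with exact motions that keep returning to parallel cross-sections.

Section~\ref{sec:model} gives the model and the two problems.
Section~\ref{sec:design} constructs the tracking input, Section~\ref{sec:limit} proves the obstruction, and Section~\ref{sec:conclusion} concludes.

\section{Modeling and Problem Statement}\label{sec:model}
A \emph{pose} is an $H^1$ map $g=(R,p):[0,\ell]\to SE(3)$ with $R(0)=I$ and $p(0)=0$.
Here $p$ is the centerline and $R$ is the orientation of the cross-sections.
We compare poses by
\[
d(g,g')=\|R-R'\|_{H^1}+\|p-p'\|_{H^1}.
\]
The strain $\xi=(u,q)$ and the velocity $\eta=(w,v)$ take values in $\mathfrak{se}(3)\cong\mathbb R^6$ and are defined by $g_s=g\xi$ and $g_t=g\eta$.
Thus $R_s=Ru^\wedge$, $p_s=Rq$, $R_t=Rw^\wedge$ and $p_t=Rv$, where $u^\wedge$ is the matrix of $u\times\cdot$.
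Put
\begin{align*}
[(u,q),(w,v)]&=(u\times w,\ u\times v+q\times w),\\
(u,q)\star(m,f)&=(u\times m+q\times f,\ u\times f),\\
D_\xi A=A_s+[\xi,A],&\qquad D^\star_\xi b=b_s+\xi\star b .
\end{align*}
The operation $\star$ is the coadjoint action, so
\begin{align}
(A\star b)\cdot B&=-b\cdot[A,B]=-(B\star b)\cdot A,\label{eq:dual}\\
D^\star_\xi(A\star b)&=(D_\xi A)\star b+A\star D_\xi^\star b.\label{eq:leibniz}
\end{align}
In particular, $-D_\xi^\star$ is the formal adjoint of $D_\xi$.

The inertia $M$ and the stiffness $K$ are constant, diagonal, positive-definite $6\times6$ matrices.
In the notation of \cite{source}, $M=\operatorname{diag}(\rho J,\rho\sigma I)$ and $K=\operatorname{diag}(K_2,K_1)$.
The rest strain is $\bar\xi=(0,e_3)$, and the weight per unit length is $f_0e_3$ with $f_0\in\mathbb R$.
The passive load is
\[
F(g)=D^\star_\xi\big(K(\xi-\bar\xi)\big)+\gamma,\qquad \gamma=(0,f_0R^Te_3).
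\]
There are $N$ actuators with profiles $b_i:[0,\ell]\to\mathbb R^6$ and inputs $P_i(t)\in\mathbb R$.
They generate the internal moment and force
\[
b(s,t)=(m_c,n_c)=\sum_{i=1}^NP_i(t)b_i(s).
\]
In local frames, the three-dimensional model of \cite{source} reads
\begin{subequations}\label{eq:rod}
\begin{align}
&\xi_t=D_\xi\eta,\label{eq:kin}\\
&M\eta_t+\eta\star M\eta=F(g)-D^\star_\xi b,\label{eq:dyn}\\
&\eta(0,t)=0,\qquad K(\xi-\bar\xi)(\ell,t)=b(\ell,t).\label{eq:bc}
\end{align}
\end{subequations}
The state is $y=(\xi,\eta)\in\mathcal X=L^\infty(0,\ell;\mathbb R^{12})$, with norm $\|\cdot\|$.
We recover $g$ from $g_s=g\xi$ and also write $y=(g,\eta)$.
The relation $g_t=g\eta$ then follows from \eqref{eq:kin} and $\eta(0,t)=0$, after mollifying in $t$.
The system is invariant under $(t,\eta)\mapsto(-t,-\eta)$.
It has the equilibrium $y_e=(\xi_e,0)$, given by $R=I$ and
\[
p_e(s)=\big(s+f_0(\ell s-s^2/2)/K_{66}\big)e_3 .
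\]
The \emph{straight rest state}, which is the initial condition in \cite{source}, is $R=I$, $p=se_3$, $\eta=0$.

We recall the elementary solution theory for smooth profiles and bounded inputs.
The principal part $y_t=\mathsf Ay_s$ is diagonal in the variables
\[
K_{jj}(\xi_j-\bar\xi_j)\pm(K_{jj}M_{jj})^{1/2}\eta_j .
\]
These travel with speeds $\nu_j=(K_{jj}/M_{jj})^{1/2}$ and are reflected with coefficients $\pm1$.
Let $\nu=\min_j\nu_j$.
If $z_t=\mathsf Az_s+r$ with boundary data $r_\partial$, integration along characteristics gives, for $t\le T$,
\begin{equation}\label{eq:lin}
\|z(t)\|\le C_T\Big(\|z(0)\|+\int_0^t\|r\|\,dt'+\|r_\partial\|_{L^\infty}\Big).
\end{equation}
The remaining terms of \eqref{eq:rod} are polynomial in $(y,P)$, except for $\gamma$, which is a smooth and globally Lipschitz function of $u\in L^\infty$.
A contraction argument therefore gives a unique local solution, bounded in $\mathcal X$ and continuous in time in $L^2$.
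Call a state \emph{compatible} if it is continuous, $\eta(0)=0$ and $\xi(\ell)=\bar\xi$.
With zero input, the same contraction shows that compatible states remain compatible.

\begin{lemma}\label{lem:stab}
Let a bounded function $\bar y$ solve \eqref{eq:rod} with input $P$ on $[0,T']$, $T'\le T$, up to an interior residual $r$ and a boundary residual $r_\partial$.
Suppose $\int_0^{T'}(\|\bar y\|+|P|)\,dt\le L$, and put
\[
\delta=\|y_0-\bar y(0)\|+\int_0^{T'}\|r\|\,dt+\|r_\partial\|_{L^\infty}.
\]
If $\delta\le\delta_0(T,L)$, the solution from $y_0$ with input $P$ exists on $[0,T']$ and satisfies $\|y(t)-\bar y(t)\|\le C(T,L)\delta$.
\end{lemma}
\begin{proof}
On the unit ball about $\bar y(t)$, the lower-order terms have Lipschitz constant $C(1+\|\bar y(t)\|+|P(t)|)$.
Apply \eqref{eq:lin} to $y-\bar y$, then Gronwall's inequality and continuation.
\end{proof}

We will also solve \eqref{eq:kin}--\eqref{eq:dyn} \emph{sidewise}, as an evolution in $s$ with $\xi$ prescribed at two times.
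This problem has the same characteristics and also has reflection coefficients $\pm1$.
Hence \eqref{eq:lin} holds with $s$ and $t$ exchanged.
For homogeneous boundary data, its constant does not depend on the distance between the two times.

We study the following two problems.

\begin{problem}\label{prob:1}
Find finitely many fixed profiles such that, for every reference $p^*$, some input gives $p(\cdot,t)-p^*(\cdot,t)\to0$ in $H^1$.
\end{problem}

\begin{problem}\label{prob:2}
Decide whether finitely many profiles can do the same for the full pose $(R,p)$.
\end{problem}

\section{Inner-Outer Input Design}\label{sec:design}
In this section, we solve Problem~\ref{prob:1}.
The inner stage resets the whole velocity field almost instantly, provided that $R=I$.
The outer stage follows the reference for a short time and ends exactly at $R=I$, so that the inner stage can be used again.

Put $x=s-\ell/2$ and $\beta=s^3(\ell-s)^3$.
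For $\lambda=(m,f)\in\mathbb R^6$, let
\[
b_\lambda(s)=\big(m+(p_e(\ell)-p_e(s))\times f,\ f\big).
\]
Then $D^\star_{\xi_e}b_\lambda=0$ and $b_\lambda(\ell)=\lambda$.
Our 26 profiles are
\begin{equation}\label{eq:profiles}
\begin{aligned}
&b_\lambda,\ s^2b_\lambda,\ s^3b_\lambda, &&\lambda\text{ in a basis of }\mathbb R^6,\\
&\beta x^k(e_i,0), &&i=1,2,\quad k=0,1,2,\\
&\beta x^k(0,e_3), &&k=0,1 .
\end{aligned}
\end{equation}
Let $\mathcal B$ be their span.
For smooth profiles $a,b$ and a given strain, define $Y_b=Y_b(\xi)=M^{-1}D^\star_\xi b$ and define $\langle a:b\rangle$ by
\begin{align*}
M\langle a:b\rangle={}&Y_a\star MY_b+Y_b\star MY_a\\
&+(D_\xi Y_a)\star b+(D_\xi Y_b)\star a .
\end{align*}
This is the symmetric product of $Y_a$ and $Y_b$ for the kinetic energy metric.

\medskip
\noindent\textbf{Inner stage.}
Fix an open set $O$ of poses.
Write $y\to y'$ if, for every $\delta>0$, some bounded input steers $y$ to within $\delta$ of $y'$ in $\mathcal X$, in time less than $\delta$ and with the pose in $O$ throughout.
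The set of such $y'$ is closed.
The relation is also transitive: choose the second input first, and then make the first maneuver as accurate as Lemma~\ref{lem:stab} requires.
We concatenate any finite list of maneuvers in this way, from last to first.

\begin{lemma}\label{lem:impulse}
Let $(g,\eta)$ be compatible with $g\in O$.
If $b\in\mathcal B$, $b(\ell)=0$ and $Y_b(\xi)(0)=0$, then $(g,\eta)\to(g,\eta+Y_b)$.
\end{lemma}
\begin{proof}
Take a smooth state $(\xi',\eta')$ within $\delta$ of $(\xi,\eta)$, and apply the input $-b/\mu$ on $[0,\mu]$.
The function $\bar y=(\xi',\eta'+(t/\mu)Y_b(\xi'))$ has boundary residual $O(\delta)$ and interior residual at most $C_\delta$, uniformly in $\mu\le1$.
The constant $L$ of Lemma~\ref{lem:stab} is independent of $\mu$ and $\delta$.
The error is therefore $O(\delta+\mu C_\delta)$.
Let $\mu\to0$ and then $\delta\to0$.
\end{proof}

For $i=1,2$, let $\mathcal S_i$ be the set of smooth compatible states with $R=\exp(\theta(s)e_i^\wedge)$ for some smooth $\theta$.
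The centerline need not be planar.
Let $\mathcal B_i$ be the span of $\beta x^k(e_i,0)$, $k=0,1,2$.
For $a=(\alpha e_i,0)\in\mathcal B_i$ and a state in $\mathcal S_i$, we have $\xi\star a=0$.
Hence
\begin{equation}\label{eq:decouple}
Y_a=(\alpha_se_i/M_{ii},0),\qquad Y_a\star MY_a=0 .
\end{equation}
The pose $g_h=g\exp(hY_a)$ has the same centerline as $g$ and is again the pose of a state in $\mathcal S_i$.
Denote its strain by $\xi_h$.

\begin{lemma}\label{lem:turn}
Let $(g,\eta)\in\mathcal S_i$ and $a\in\mathcal B_i$, and suppose that $g_{\tau h}\in O$ for $0\le\tau\le1$.
Then $(g,\eta)\to(g_h,\mathcal L_h\eta)\in\mathcal S_i$.
Here $\mathcal L_h$ is a linear first-order differential operator whose coefficients are smooth in $(s,h)$ and in the values of $\xi$.
Moreover, $\mathcal L_h=\mathrm{Id}-h\mathcal A+O(h^2)$ with
\[
M\mathcal A\eta=Y_a\star M\eta+\eta\star MY_a+(D_\xi\eta)\star a .
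\]
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:impulse} with the profile $ha/\mu$, let the rod move freely for time $\mu$, and apply Lemma~\ref{lem:impulse} with $-ha/\mu$.
It suffices to show that the result converges to $(g_h,\mathcal L_h\eta)$ as $\mu\to0$, with the pose staying in $O$.

For each $s$, solve the free rigid-body equations on $0\le\tau\le1$:
\begin{gather*}
\Gamma_\tau=\Gamma\Omega,\qquad M\Omega_\tau+\Omega\star M\Omega=0,\\
\Gamma|_{\tau=0}=g,\qquad \Omega|_{\tau=0}=hY_a+\mu\eta .
\end{gather*}
The solution is smooth in $(s,\tau,\mu)$.
Its strain $\Xi=\Gamma^{-1}\Gamma_s$ satisfies $\Xi_\tau=D_\Xi\Omega$.
For $\mu=0$, \eqref{eq:decouple} gives $\Omega=hY_a$ and $\Gamma=g_{\tau h}$.
Let $W$ solve
\[
MW_\tau+\Omega\star MW+W\star M\Omega=F(\Gamma),\quad W|_{\tau=0}=0,
\]
and put $\bar y=(\Xi,\ \Omega/\mu+\mu W)$ at $\tau=t/\mu$.
The residuals of $\bar y$ in \eqref{eq:kin} and \eqref{eq:dyn} are $-\mu D_\Xi W$ and $\mu^2W\star MW$.
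Its boundary residual is $O(\mu)$, since $\Omega=0$ at $s=0$ and $\Xi=\bar\xi+O(\mu)$ at $s=\ell$.
Also $\int_0^\mu\|\bar y\|\,dt=O(1)$.
By Lemma~\ref{lem:stab}, the free motion $y$ exists on $[0,\mu]$ and $z=y-\bar y=O(\mu)$.
In particular, the pose stays in $O$ for small $\mu$.

The second impulse divides the error by $\mu$, so we need a better estimate.
We have $z_t=\mathsf Az_s+Bz+O(\mu)$, where the matrix $B(s,t)=O(1/\mu)$ comes from the quadratic terms.
The function $\beta z$ satisfies the same equation with the extra source $-\beta_s\mathsf Az=O(\mu)$.
Its initial and boundary data vanish.
Hence \eqref{eq:lin} and Gronwall's inequality on $[0,\mu]$ give $\beta z=O(\mu^2)$.
Since $|a|\le C\beta$, the velocity after the second impulse is
\begin{equation}\label{eq:after}
\mu^{-1}\big(\Omega-hY_a(\Xi)\big)\big|_{\tau=1}+O(\mu).
\end{equation}

The bracket in \eqref{eq:after} vanishes at $\mu=0$.
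Thus \eqref{eq:after} converges uniformly to
\[
\mathcal L_h\eta:=\big(\eta^1-hM^{-1}(\xi^1\star a)\big)\big|_{\tau=1},
\]
where $(\xi^1,\eta^1)=\partial_\mu(\Xi,\Omega)|_{\mu=0}$.
These functions start from $(0,\eta)$ and solve
\begin{align*}
\xi^1_\tau&=D_{\xi_{\tau h}}\eta^1+h[\xi^1,Y_a],\\
M\eta^1_\tau&=-h(Y_a\star M\eta^1+\eta^1\star MY_a).
\end{align*}
Solving the second linear equation and then the first gives the stated form and expansion of $\mathcal L_h$.
Finally, $(\mathcal L_h\eta)(0)=\eta(0)=0$ because $a$ and $Y_a$ vanish at $s=0$.
\end{proof}

Let $\mathcal K_i$ be the set of smooth profiles $b$ with $b(0)=b_s(0)=0$ such that
\[
(g,\eta)\to(g,\eta+kY_b)
\]
for all $k\in\mathbb R$, all $(g,\eta)\in\mathcal S_i$ and all open $O\ni g$.
By transitivity, $\mathcal K_i$ is a vector space.
By Lemma~\ref{lem:impulse}, it contains the last eight profiles in \eqref{eq:profiles}.
The next lemma produces new elements from old ones.

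\begin{lemma}\label{lem:new}
If $a,xa\in\mathcal B_i$ and $b,xb\in\mathcal K_i$, then
\[
a\diamond b:=(M^{-1}a)\star b-(M^{-1}b)\star a\in\mathcal K_i .
\]
\end{lemma}
\begin{proof}
Take any $a\in\mathcal B_i$, $b\in\mathcal K_i$, $(g,\eta)\in\mathcal S_i$, and a small $h$.
Add $-Y_b(\xi)/h$ to the velocity, pass to $g_h$ by Lemma~\ref{lem:turn}, and add $Y_b(\xi_h)/h$.
The velocity is now
\[
\mathcal L_h\eta+h^{-1}\big(Y_b(\xi_h)-\mathcal L_hY_b(\xi)\big).
\]
Since $\partial_h\xi_h|_{h=0}=D_\xi Y_a$, this converges in $C^\infty$, as $h\to0$, to
\[
\eta+\mathcal AY_b+M^{-1}\big((D_\xi Y_a)\star b\big)=\eta+\langle a:b\rangle .
\]
Return from $g_h$ to $g$ by Lemma~\ref{lem:turn} with $-h$.
The corresponding operator tends to the identity on $C^\infty$, so the limit is unchanged.
Thus $(g,\eta)\to(g,\eta+\langle a:b\rangle)$.
This state is in $\mathcal S_i$, because $\langle a:b\rangle$ vanishes at $s=0$.

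Now put $A=M^{-1}a$ and $B=M^{-1}b$.
From $Y_{xa}=xY_a+A$ and $Y_{xb}=xY_b+B$ we obtain
\begin{align*}
M\langle xa:b\rangle={}&xM\langle a:b\rangle+Y_a\star b+Y_b\star a\\
&+A\star D_\xi^\star b+(D_\xi A)\star b,\\
M\langle a:xb\rangle={}&xM\langle a:b\rangle+Y_a\star b+Y_b\star a\\
&+B\star D_\xi^\star a+(D_\xi B)\star a .
\end{align*}
Subtracting and using \eqref{eq:leibniz} gives
\begin{equation}\label{eq:key}
\langle xa:b\rangle-\langle a:xb\rangle=Y_{a\diamond b}.
\end{equation}
Both terms on the left can be added to the velocity with any coefficient, which proves the lemma.
\end{proof}

\begin{proposition}\label{prop:reset}
Let $g\in O$ be smooth, with $R=I$, $\xi(0)=\xi_e(0)$ and $\xi(\ell)=\bar\xi$.
Then $(g,\eta)\to(g,\eta')$ for all smooth $\eta,\eta'$ that vanish at $s=0$.
\end{proposition}
\begin{proof}
Let $a=\beta(e_i,0)$.
For $j\ne i$ and a scalar function $\varphi$,
\begin{align*}
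a\diamond\varphi(e_j,0)&=(M_{ii}^{-1}+M_{jj}^{-1})\beta\varphi\,(e_i\times e_j,0),\\
a\diamond\varphi(0,e_j)&=M_{ii}^{-1}\beta\varphi\,(0,e_i\times e_j).
\end{align*}
If $b,xb\in\mathcal K_i$, then Lemma~\ref{lem:new}, applied to $a$ and to $xa$, shows that $a\diamond b$ and $x(a\diamond b)$ belong to $\mathcal K_i$.
Iterate this from $\beta(e_{3-i},0)$ and from $\beta(0,e_3)$, for $i=1,2$.
For each coordinate vector $E$ of $\mathbb R^6$ we obtain $n\in\{1,2\}$ such that
\[
\beta^{n+2j}x^kE\in\mathcal K_1+\mathcal K_2,\qquad j\ge0,\quad k=0,1 .
\]

Consider a smooth scalar function that vanishes with its derivative at both ends.
It is a $C^1$ limit of smooth functions that vanish near the ends and are affine near $x=0$.
Splitting such a function into even and odd parts in $x$, we can write it as $\beta^n\big(k_0(\beta^2)+xk_1(\beta^2)\big)$ with $k_0,k_1$ smooth.
Approximate $k_0,k_1$ by polynomials in $C^1$.
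It follows that the $C^1$ closure of $\mathcal K_1+\mathcal K_2$ contains every smooth profile $b$ that vanishes with its derivative at both ends.
Our states lie in $\mathcal S_1\cap\mathcal S_2$, so $Y_b$ can be added to the velocity for each such $b$.

It remains to match the ends.
Solve the linear equation $D^\star_\xi b=M(\eta'-\eta)$ with $b(\ell)=0$.
Put
\[
b^\circ=\Big(1-\frac{3s^2}{\ell^2}+\frac{2s^3}{\ell^3}\Big)b_{\lambda_1}+\frac{s^2(s-\ell)}{\ell^2}\,b_{\lambda_2}\in\mathcal B,
\]
where $b_{\lambda_1}(0)=b(0)$ and $\lambda_2=b_s(\ell)$.
Then $b^\circ(\ell)=0$, and $Y_{b^\circ}(0)=0$ because $\xi(0)=\xi_e(0)$.
So Lemma~\ref{lem:impulse} adds $Y_{b^\circ}$.
The profile $b-b^\circ$ vanishes at both ends, and so does its derivative at $\ell$.
Its derivative also vanishes at $0$, because $Y_{b-b^\circ}(0)=0$.
Hence $Y_{b-b^\circ}$ can be added too, and the total is $\eta'-\eta$.
\end{proof}

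\medskip
\noindent\textbf{Outer stage.}
Call a smooth reference $p^\circ(s,t)$ \emph{regular} if $p^\circ(0,t)=0$ and $p^\circ_s=(p_e)_s$ near both ends of the rod, locally uniformly in $t$.
Write $g^\circ=(I,p^\circ)$, with state $y^\circ=(\xi^\circ,\eta^\circ)$.

\begin{lemma}\label{lem:flight}
Let $p^\circ$ be regular on $[0,T]$.
There are $C,\tau_0>0$ such that, on every interval $\Delta=[t_1,t_1+\tau]\subset[0,T]$ with $\tau\le\tau_0$, system \eqref{eq:rod} has a solution with a bounded input $b_{\lambda(t)}$ and the following properties:
\begin{itemize}
\item $\|y(t)-y^\circ(t)\|\le C\tau$ on $\Delta$;
\item at both ends of $\Delta$, we have $g=g^\circ$, and $\eta$ is smooth and vanishes near $s=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\lambda$ in the unit ball of $L^\infty(\Delta;\mathbb R^6)$ and put $(\tilde\xi,\tilde\eta)=y-y^\circ$.
Since $D^\star_\xi b_\lambda=(\xi-\xi_e)\star b_\lambda$, equations \eqref{eq:kin}--\eqref{eq:dyn} become
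\begin{align*}
\tilde\eta_s&=\tilde\xi_t+\Phi_1,\\
K\tilde\xi_s&=M\tilde\eta_t+\Phi_2+r+(\xi^\circ-\xi_e+\tilde\xi)\star b_\lambda .
\end{align*}
Here $r=M\eta^\circ_t+\eta^\circ\star M\eta^\circ-F(g^\circ)$ is smooth and vanishes near $s=0$.
The terms $\Phi_1,\Phi_2$ are polynomials in $(\tilde\xi,\tilde\eta,R-I)$ with smooth coefficients and no constant term, and $R$ is found from $R_s=Ru^\wedge$.
Define
\[
\omega=M^{-1}\int_{t_1}^t\big(r+(\xi^\circ-\xi_e)\star b_\lambda\big)dt',\qquad \eta^\sharp=\tilde\eta+\omega .
\]
Both $\omega$ and $\omega_s$ are $O(\tau)$, with Lipschitz constant $O(\tau)$ in $\lambda$.
The system is now
\begin{equation}\label{eq:side}
\begin{aligned}
\eta^\sharp_s&=\tilde\xi_t+\Phi_1+\omega_s,\\
K\tilde\xi_s&=M\eta^\sharp_t+\Phi_2+\tilde\xi\star b_\lambda .
\end{aligned}
\end{equation}
Solve it sidewise, with zero data at $s=0$ and $\tilde\xi=0$ at both ends of $\Delta$.
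The constant in the sidewise form of \eqref{eq:lin} is independent of $\tau$.
By Gronwall's inequality, for small $\tau$ the solution exists up to $s=\ell$ and is $O(\tau)$.
Its Lipschitz constant in $\lambda$ is also $O(\tau)$, since $\lambda$ enters only through $\omega$ and $\tilde\xi\star b_\lambda$.
Hence $\lambda\mapsto K\tilde\xi(\ell,\cdot)$ is a contraction of the unit ball.
As $\xi^\circ(\ell,t)=\bar\xi$, its fixed point satisfies \eqref{eq:bc}.
At both ends of $\Delta$ we have $\xi=\xi^\circ$, hence $g=g^\circ$.

By uniqueness, the solution of \eqref{eq:side} vanishes near $s=0$, as does $\omega$.
The coefficients of \eqref{eq:side} are smooth in $s$, uniformly in $t$.
Difference quotients in $s$ satisfy the same homogeneous initial and boundary conditions.
Gronwall's inequality and induction therefore bound $\partial_s^k(\tilde\xi,\eta^\sharp)$ for every $k$.
The equations then bound $\partial_t\partial_s^k(\tilde\xi,\eta^\sharp)$.
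So $\eta$ is smooth in $s$ at every $t\in\Delta$.
\end{proof}

Alternating the two stages gives tracking on a finite horizon, with no transient.

\begin{proposition}\label{prop:finite}
Let $p^\circ$ be regular on $[0,T]$ and let $\varepsilon,\delta>0$.
There are $T'\in[T,T+\delta)$ and a bounded input on $[0,T']$ that steers $(g^\circ(0),0)$ to within $\delta$ of $(g^\circ(T),0)$, with
\[
d\big(g(t),g^\circ(tT/T')\big)<\varepsilon,\qquad 0\le t\le T'.
\]
\end{proposition}
\begin{proof}
Divide $[0,T]$ into intervals so short that the motions of Lemma~\ref{lem:flight} stay within $\varepsilon/4$ of $g^\circ$.
Consecutive motions share their pose at the common node, and this pose satisfies the hypotheses of Proposition~\ref{prop:reset}.
Use that proposition to connect their velocities, and to start and finish at rest, with $O$ the ball of radius $\varepsilon/4$ about the pose at the node.
Concatenate these finitely many maneuvers.
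The resets take arbitrarily little time, so uniform continuity of $g^\circ$ gives the estimate.
\end{proof}

To pass to an infinite horizon, we need to reach one state exactly.

\begin{lemma}\label{lem:exact}
Let $T>2\ell/\nu$.
There is a ball about $y_e$ in $\mathcal X$ any two points of which can be joined in time $T$ by a bounded input $b_{\lambda(t)}$.
\end{lemma}
\begin{proof}
The map $(y(0),\lambda)\mapsto(y(0),y(T))$ is $C^1$ near $(y_e,0)$, by the implicit function theorem applied to the integral equations along characteristics.
A $C^1$ map between Banach spaces with a surjective derivative at a point maps neighborhoods of that point onto neighborhoods of its image \cite{graves}.
It therefore suffices to steer the linearized system from $0$ to an arbitrary $z_1\in\mathcal X$.

The term $(\xi-\xi_e)\star b_\lambda$ is quadratic, so $\lambda$ enters the linearized system only at $s=\ell$.
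We use the construction of \cite{li}.
Solve backward from $z_1$ on $[T/2,T]$ with $\lambda=0$.
Extend the trace of this solution at $s=0$ by zero to $[0,T/2)$.
With these data, solve sidewise, prescribing zero strain perturbation at $t=0$ and that of $z_1$ at $t=T$.
The gravity term at $(s,t)$ involves only $[0,s]\times\{t\}$, so the usual domains of determinacy apply.
The sidewise solution thus vanishes for $t\le T/2-s/\nu$ and equals the backward solution for $t\ge T/2+s/\nu$.
It joins $0$ to $z_1$, and its trace at $s=\ell$ defines $\lambda$.
\end{proof}

We can now solve Problem~\ref{prob:1}.

\begin{theorem}\label{thm:track}
Consider \eqref{eq:rod} with the 26 profiles \eqref{eq:profiles}, and let $T_*>4\ell/\nu$.
There is an open set $\mathcal U\subset\mathcal X$, containing the straight rest state and $y_e$, with the following property.
Let $p^*:[0,\infty)\to H^1(0,\ell;\mathbb R^3)$ be continuous with $p^*(0,t)=0$, and let $\varepsilon:[0,\infty)\to(0,\infty)$ be continuous.
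For every initial state in $\mathcal U$, there is a locally bounded input for which the solution is global and
\[
\|p(\cdot,t)-p^*(\cdot,t)\|_{H^1}+\|R(\cdot,t)-I\|_{H^1}<\varepsilon(t)
\]
for all $t\ge T_*$.
\end{theorem}
\begin{proof}
Fix $t_0\in(4\ell/\nu,T_*)$.
Let $B_0$ be a closed ball about $y_e$ given by Lemma~\ref{lem:exact} for $T=t_0/2$.
We show that every state in $B_0$ can be reached at time $t_0$, and that one of these states starts a tracking motion.

(1) Transient.
The purely axial motion $R=I$, $p=p_e+\varphi e_3$ solves \eqref{eq:rod} with $b=(0,Pe_3)\in\mathcal B$ if
\[
\varphi_{tt}=\nu_6^2\varphi_{ss},\quad\varphi(0,t)=0,\quad P=K_{66}\varphi_s(\ell,t).
\]
Extend $\varphi_0=s-p_e\cdot e_3$ to an odd function that is constant for $s\ge\ell$, and take
\[
\varphi=\tfrac12\big(\varphi_0(s+\nu_6t)+\varphi_0(s-\nu_6t)\big).
\]
This motion starts at the straight rest state and equals $y_e$ for $t\ge2\ell/\nu_6$.
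By Lemma~\ref{lem:stab}, a neighborhood of the straight rest state is steered into $B_0$ at time $t_0/2$.
So is a neighborhood of $y_e$, with zero input.
Let $\mathcal U$ be the union of these two open sets.
From $\mathcal U$, Lemma~\ref{lem:exact} then reaches any state of $B_0$ at time $t_0$.

(2) Tracking.
Approximate $p^*_s-(p_e)_s$ in $L^2$ by smooth compactly supported functions, and use a partition of unity in $t$.
This gives a regular $p^\circ$ on $[t_0,\infty)$ with $p^\circ(\cdot,t_0)=p_e$ and $\|p^\circ-p^*\|_{H^1}<\varepsilon(t)/2$ for $t\ge T_*$.
Put $t_k=t_0+k$ and $y_k=(g^\circ(t_k),0)$, so that $y_0=y_e$.
Choose $\delta_k\in(0,1/2)$ so small that
\[
d(g^\circ(t),g^\circ(t'))<\varepsilon(t)/4
\]
whenever $t,t'\in[t_k,t_{k+2}]$ and $|t-t'|\le\max(\delta_k,\delta_{k+1})$.

Starting from $T_0=t_0$ and $B_0$, we construct times $T_k\in[t_k,t_k+\delta_k)$, closed balls $B_k$ about $y_k$, and inputs on $[T_k,T_{k+1}]$ such that:
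\begin{itemize}
\item[(i)] the backward solution from any state of $B_{k+1}$ at time $T_{k+1}$ exists on $[T_k,T_{k+1}]$, satisfies $d(g(t),g^\circ(t))<\varepsilon(t)/2$, and arrives in $B_k$;
\item[(ii)] the successive backward images of $B_{k+1}$ in $B_k,\dots,B_0$ have diameter at most $2^{-k}$.
\end{itemize}
Given $T_k$ and $B_k$, take the restriction of $p^\circ$ to $[t_k,t_{k+1}]$, reverse it in time, and rescale it to duration $t_{k+1}-T_k$.
Apply Proposition~\ref{prop:finite} to this reference and reverse time again.
We obtain $T_{k+1}$ and an input whose backward solution from $y_{k+1}$ satisfies the estimate in (i) and arrives in the interior of $B_k$.
By Lemma~\ref{lem:stab}, (i) and (ii) hold for a small enough $B_{k+1}$.

For fixed $j$, the backward images of the balls $B_k$, $k>j$, are nested subsets of $B_j$ whose diameters tend to zero.
Their closures have exactly one common point $\hat y_j\in B_j$.
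By continuity, the backward flow sends $\hat y_{j+1}$ to $\hat y_j$.
Hence the forward solution from $\hat y_0$ at time $t_0$ is global and satisfies the estimate in (i) for all $t\ge t_0$.
Step (1) reaches $\hat y_0$ exactly, which completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:track} describes what the model allows and is not a practical controller.
We give no bound on the input amplitudes or on the velocities, and we make no claim of robustness.
A strongly curved reference is followed with large shear, where a linear constitutive law is an idealization.
The profiles \eqref{eq:profiles} include shear forces and twisting moments, which the axial chambers of \cite{source} alone do not generate.
We do not claim that 26 is minimal.
\end{remark}

\section{Obstruction to Pose Tracking}\label{sec:limit}
In this section, we solve Problem~\ref{prob:2} in the negative, already for constant references.
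Let $b_1,\dots,b_N$ be arbitrary bounded profiles that are smooth on some closed interval $\mathcal I\subset(0,\ell)$ of positive length.
This covers every piecewise smooth layout, including multi-segment arms.
Let $\mathcal B_{\mathcal I}$ be the span of the restrictions to $\mathcal I$, and let $n=\dim\mathcal B_{\mathcal I}$.

Here a \emph{motion} is any family of poses, Lipschitz in $(s,t)$, that satisfies \eqref{eq:dyn} in the sense of distributions for some integrable input.
Call a pose $g^*$ \emph{holdable} if, for all $\varepsilon,T>0$, some motion satisfies $d(g(t),g^*)<\varepsilon$ on $[0,T]$.
The initial state and the input may depend on $\varepsilon$ and $T$, and need not be uniformly bounded.
The set of holdable poses is closed for $d$.
If some solution converges to $g^*$ as $t\to\infty$, then $g^*$ is holdable.

\begin{theorem}\label{thm:hold}
Let $g^*$ be a smooth holdable pose with strain $\xi^*$.
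Then there are $\kappa\ge0$ and $c_1,\dots,c_n,b\in\mathcal B_{\mathcal I}$, with $(\kappa,c_1,\dots,c_n)\ne0$, such that
\begin{equation}\label{eq:nec}
\kappa F(g^*)-\sum_{k=1}^nM\langle c_k:c_k\rangle=D^\star_{\xi^*}b\quad\text{on }\mathcal I,
\end{equation}
where the symmetric products are evaluated at $\xi^*$.
\end{theorem}
\begin{proof}
Suppose that \eqref{eq:nec} has no such solution.
We construct a weighted momentum that the actuators cannot change and that blows up if the rod stays near $g^*$.
All integrals are over $\mathcal I$.

(1) A separating field.
Let $b_1,\dots,b_n$ now denote a basis of $\mathcal B_{\mathcal I}$, and put $Y_i=Y_{b_i}(\xi^*)$.
The $Y_i$ are linearly independent, since $Y_c=0$ implies $\langle c:c\rangle=0$ and would give a solution of \eqref{eq:nec}.
Consider the functions
\[
\kappa F(g^*)-\sum_{i,j}C_{ij}M\langle b_i:b_j\rangle
\]
with $\kappa\ge0$, $C$ positive semidefinite and $\kappa+\operatorname{tr}C=1$.
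They form a compact convex subset of $L^2$ that is disjoint from $V=\operatorname{span}\{MY_i\}$.
Hence some $X_0\in V^\perp$ has a positive inner product with all of them.
Since $V$ is finite-dimensional, we may take $X_0$ smooth and compactly supported in the interior of $\mathcal I$.
Thus
\begin{equation}\label{eq:sep}
\int F(g^*)\cdot X_0>0,\qquad-\int M\langle c:c\rangle\cdot X_0>0
\end{equation}
for all nonzero $c\in\mathcal B_{\mathcal I}$.

Choose a smooth cutoff $\chi$ supported in the interior of $\mathcal I$.
Require $\chi=1$ on an interval that contains $\operatorname{supp}X_0$ and on which the $Y_i$ are independent.
Put $(\eta,\zeta)_\chi=\int\chi^2M\eta\cdot\zeta$, with seminorm $\|\cdot\|_\chi$.
Change the basis $b_i$ so that the $Y_i$ are orthonormal for this product, and let $\Pi$ be the orthogonal projection onto their span.
Define
\begin{align*}
\phi_i(\eta)&=\int D^\star_{\xi^*}(X_0\star b_i)\cdot\eta,\\
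Q(\eta)&=\int M\eta\cdot[\eta,X_0]-\sum_i\phi_i(\eta)(Y_i,\eta)_\chi .
\end{align*}
Both are bounded with respect to $\|\cdot\|_\chi$.
For smooth $\eta$, \eqref{eq:dual} and integration by parts give $\phi_i(\eta)=\int((D_{\xi^*}\eta)\star b_i)\cdot X_0$.
Therefore
\[
Q(Y_c)=-\frac12\int M\langle c:c\rangle\cdot X_0 .
\]
By \eqref{eq:sep}, $Q$ is positive-definite on the range of $\Pi$.
Young's inequality then gives $L,\kappa_0>0$ such that
\begin{equation}\label{eq:coercive}
Q(\eta)+L\|\eta-\Pi\eta\|_\chi^2\ge\kappa_0\|\eta\|_\chi^2\quad\text{for all }\eta .
\end{equation}

(2) A test field on which the actuators do no work.
Consider a motion with $d(g(t),g^*)<\varepsilon$ on $[0,T]$, where $\varepsilon$ is small.
The constants below depend on the objects already chosen, but not on the motion or the input.
Write $g=g^*\exp z$.
Then
\[
\|z\|_{H^1}+\|\xi-\xi^*\|_{L^2}=O(\varepsilon),\qquad|z_t-\eta|\le C\varepsilon|\eta| .
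\]
Put
\[
X=X_0+\chi^2\Big(Lz-\sum_ja_j(t)Y_j\Big),
\]
where the $a_j$ are determined by
\begin{equation}\label{eq:orth}
\int D^\star_\xi b_i\cdot X=0,\qquad i=1,\dots,n .
\end{equation}
Since $D^\star_\xi b_i=MY_i+(\xi-\xi^*)\star b_i$, this linear system has matrix $\delta_{ij}+O(\varepsilon)$, and $a_j=O(\varepsilon)$.
So $X-X_0$ equals $\chi^2$ times a function of $H^1$ norm $O(\varepsilon)$.

By the weak form of \eqref{eq:kin}, the coefficients of this linear system are Lipschitz in $t$, and hence so are the $a_j$.
Differentiating \eqref{eq:orth} and using \eqref{eq:dual} gives
\begin{align*}
0={}&\int D^\star_\xi(X\star b_i)\cdot\eta\\
&+\int\chi^2D^\star_\xi b_i\cdot\Big(Lz_t-\sum_j\dot a_jY_j\Big).
\end{align*}
The difference $D^\star_\xi(X\star b_i)-D^\star_{\xi^*}(X_0\star b_i)$ equals $\chi$ times a function of $L^2$ norm $O(\varepsilon)$.
It follows that
\begin{equation}\label{eq:adot}
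\dot a_i=\phi_i(\eta)+L(Y_i,\eta)_\chi+O(\varepsilon)\|\eta\|_\chi .
\end{equation}

(3) Blow-up.
Let $H=\int M\eta\cdot X$.
Testing \eqref{eq:dyn} with the Lipschitz field $X$ shows that $H$ is absolutely continuous.
The input drops out by \eqref{eq:orth}, leaving
\begin{align*}
\dot H={}&\int M\eta\cdot\big(X_t+[\eta,X]\big)\\
&+\int\big(\gamma\cdot X-K(\xi-\bar\xi)\cdot D_\xi X\big).
\end{align*}
By \eqref{eq:adot}, the first integral equals
\[
Q(\eta)+L\|\eta-\Pi\eta\|_\chi^2+O(\varepsilon)\|\eta\|_\chi^2 .
\]
The second equals $\int F(g^*)\cdot X_0+O(\varepsilon)$.
Also $|H|\le C\|\eta\|_\chi$.
For small $\varepsilon$, \eqref{eq:sep} and \eqref{eq:coercive} therefore give
\[
\dot H\ge\kappa_1(1+H^2)
\]
with a fixed $\kappa_1>0$.
Integrating the derivative of $\arctan H$ gives $T\le\pi/\kappa_1$.
So $g^*$ is not holdable.
\end{proof}

Equation \eqref{eq:nec} has only finitely many free parameters, and in three dimensions it is never vacuous.
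Call a pose \emph{unsheared} if $q_1=q_2=0$, so that $p_s$ is normal to the cross-sections.

\begin{corollary}\label{cor:generic}
Fix any finite family of bounded profiles that are smooth on a common subinterval.
\begin{itemize}
\item[(a)] The holdable poses are nowhere dense for $d$, and the smooth ones are nowhere dense in the $C^\infty$ topology.
In particular, Problem~\ref{prob:2} has a negative answer.
\item[(b)] There is a $C^\infty$-open and dense set of smooth curves $p^*$ with $p^*(0)=0$, none of which is the centerline of a smooth unsheared holdable pose.
\end{itemize}
\end{corollary}
\begin{proof}
Let $\varpi=(\kappa,c_1,\dots,c_n,b)$, which ranges in a space of dimension $n_0=1+n+n^2$.
The first three components of \eqref{eq:nec} do not contain $\gamma$.
They have the form
\begin{equation}\label{eq:ode}
E(s,\varpi)u_s=G(s,\varpi,u,q,q_s),
\end{equation}
where $E$ and $G$ are smooth in $s$ and polynomial in the other arguments.
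By \eqref{eq:dual}, the symmetric $3\times3$ matrix $E$ satisfies, for $\zeta=(w,0)$,
\[
w\cdot Ew=\kappa\,\zeta\cdot K\zeta+2\sum_k(\zeta\star c_k)\cdot M^{-1}(\zeta\star c_k).
\]
If $(m,f)\ne0$, then $\zeta\star(m,f)=(w\times m,w\times f)$ vanishes for at most a line of vectors $w$.
So $E$ has rank at least two wherever $\kappa>0$ or some $c_k(s)\ne0$.
Choose a finite nonempty set $Z$ of interior points of $\mathcal I$ on which no nonzero element of $\mathcal B_{\mathcal I}$ vanishes identically.
Every smooth holdable pose satisfies \eqref{eq:ode} for some $\varpi$ with $\operatorname{rank}E(s_0,\varpi)\ge2$ at some $s_0\in Z$.

Fix $s_0\in Z$ and an integer $k$.
Consider the pairs consisting of such a $\varpi$ and a $k$-jet of $\xi$ at $s_0$ that satisfies \eqref{eq:ode} and its first $k-1$ derivatives.
They form a semialgebraic set.
Given $\varpi$, $u(s_0)$ and the $k$-jet of $q$, each of the $k$ successive derivatives of $u$ is confined to a line.
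So this set has dimension at most
\[
n_0+3+k+3(k+1),
\]
which is less than $6(k+1)$ for large $k$.
Polynomial maps do not increase the dimension of a semialgebraic set, and its Zariski closure has the same dimension \cite[Sec.~2.8]{bcr}.
The admissible $k$-jets of $\xi$ therefore lie in a proper algebraic set.
Avoiding these sets at all points of $Z$ is an open condition in $C^\infty$, and it can be achieved by adding an arbitrarily small polynomial to $\xi$.
This proves the $C^\infty$ statement in (a).
The statement for $d$ follows because smooth poses are dense and the holdable set is closed.

For unsheared poses, $q$ has one free component, so the dimension is at most $n_0+3+k+(k+1)$.
The $k$-jet of $p_s=Rq$ at $s_0$ is a polynomial function of $R(s_0)\in SO(3)$ and the $k$-jet of $\xi$.
It thus lies in a semialgebraic set of dimension at most $n_0+7+2k$, which is less than $3(k+1)$ for large $k$.
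The same argument proves (b).
\end{proof}

\begin{remark}
The two theorems meet at \eqref{eq:decouple}.
If $R$ turns about the fixed axis $e_i$ and $c$ is a pure bending profile about that axis, then $\langle c:c\rangle=0$.
So \eqref{eq:nec} holds with $\kappa=0$ for every centerline, and these are the poses used in Section~\ref{sec:design}.
Every pose of a planar rod is of this type.
Once a planar rod has one such actuator, Theorem~\ref{thm:hold} imposes no restriction on it, which is why the obstruction does not appear in the setting of \cite{source}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We studied finite actuation of the undamped, linearly elastic Cosserat rod in three dimensions, with unbounded inputs.
Starting near the straight configuration, 26 fixed actuators achieve open-loop asymptotic tracking of every continuous centerline reference, with nearly parallel cross-sections.
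No finite piecewise smooth layout can hold a generic pose to arbitrary $H^1$ accuracy, and for a generic centerline no smooth unsheared pose can be held.
It remains open to find the least number of actuators, to obtain a robust feedback design, and to decide which solutions of \eqref{eq:nec} are holdable.

\begin{thebibliography}{99}
\bibitem{simo} J.~C. Simo and L.~Vu-Quoc, ``On the dynamics in space of rods undergoing large motions---a geometrically exact approach,'' \emph{Comput. Methods Appl. Mech. Engrg.}, vol.~66, pp.~125--161, 1988.
\bibitem{antman} S.~S. Antman, \emph{Nonlinear Problems of Elasticity}, 2nd ed. Springer, 2005.
\bibitem{renda} F.~Renda, C.~Armanini, V.~Lebastard, F.~Candelier, and F.~Boyer, ``A geometric variable-strain approach for static modeling of soft manipulators with tendon and fluidic actuation,'' \emph{IEEE Robot. Autom. Lett.}, vol.~5, pp.~4006--4013, 2020.
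\bibitem{survey} C.~Della Santina, C.~Duriez, and D.~Rus, ``Model based control of soft robots: A survey of the state of the art and open challenges,'' arXiv:2110.01358, 2021.
\bibitem{pustina} P.~Pustina, E.~Shahabi, D.~Feliu-Talegon, A.~De Luca, and C.~Della Santina, ``Collocated shape regulation for soft robots,'' arXiv:2609.27469, 2026.
\bibitem{zhenglin} T.~Zheng and H.~Lin, ``PDE-based dynamic control and estimation of soft robotic arms,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2022.
\bibitem{thys1} E.~Thys, F.~Boyer, Y.~Chitour, P.~Kokkonen, V.~Lebastard, S.~Marx, and C.~Moreau, ``Bio-inspired control model for snake locomotion based on Cosserat beam theory,'' arXiv:2609.31036, 2026.
\bibitem{rodriguez} C.~Rodriguez and G.~Leugering, ``Boundary feedback stabilization for the intrinsic geometrically exact beam model,'' \emph{SIAM J. Control Optim.}, vol.~58, pp.~3533--3558, 2020.
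\bibitem{nodal} G.~Leugering, C.~Rodriguez, and Y.~Wang, ``Nodal profile control for networks of geometrically exact beams,'' arXiv:2103.13064, 2021.
\bibitem{thys2} E.~Thys, F.~Boyer, Y.~Chitour, P.~Kokkonen, S.~Marx, and C.~Moreau, ``Well-posedness of the Cosserat-Poincar\'e equation,'' arXiv:2612.35307, 2026.
\bibitem{source} T.~Zheng, Q.~Han, and H.~Lin, ``Task space tracking of soft manipulators: Inner-outer loop control based on Cosserat-rod models,'' arXiv:2210.00976, 2022.
\bibitem{bullolynch} F.~Bullo and K.~M. Lynch, ``Kinematic controllability for decoupled trajectory planning in underactuated mechanical systems,'' \emph{IEEE Trans. Robot. Autom.}, vol.~17, pp.~402--412, 2001.
\bibitem{bullolewis} F.~Bullo and A.~D. Lewis, \emph{Geometric Control of Mechanical Systems}. Springer, 2005.
\bibitem{barbero} M.~Barbero-Li\~n\'an and M.~Sigalotti, ``New high order sufficient conditions for configuration tracking,'' arXiv:1501.04026, 2015.
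\bibitem{hirschorn} R.~M. Hirschorn and A.~D. Lewis, ``Geometric local controllability: Second-order conditions,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2002.
\bibitem{agrachev} A.~A. Agrachev and A.~V. Sarychev, ``Navier--Stokes equations: Controllability by means of low modes forcing,'' \emph{J. Math. Fluid Mech.}, vol.~7, pp.~108--152, 2005.
\bibitem{pozzoli} E.~Pozzoli, ``Small-time global approximate controllability of bilinear wave equations,'' \emph{J. Differential Equations}, vol.~388, pp.~421--438, 2024.
\bibitem{beauchard} K.~Beauchard and E.~Pozzoli, ``Small-time controllability of affine systems and quadratic Lie brackets,'' arXiv:2611.02293, 2026.
\bibitem{li} T.~Li, \emph{Controllability and Observability for Quasilinear Hyperbolic Systems}. AIMS, 2010.
\bibitem{graves} L.~M. Graves, ``Some mapping theorems,'' \emph{Duke Math. J.}, vol.~17, pp.~111--114, 1950.
\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
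\end{thebibliography}

\end{document}
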